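\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\spn}{span}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\begin{center}
{\Large \bf The Computational Gain from Joint Modeling of Quantitative and Qualitative Responses:\\[3pt] Statistical Query Rates in the Sparse Gaussian Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Quantitative and qualitative (QQ) responses are often modeled jointly, in the belief that one helps to predict the other.
We measure how much the qualitative response helps in the Gaussian generative model with a fixed number $K$ of classes and $s$ relevant predictors among $p$.
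The common covariance matrix is unknown and well conditioned, the means are bounded, and no class is rare. Rates are stated up to logarithmic factors.
With $n$ labeled observations, the quantitative response can be predicted in polynomial time with excess mean squared error $s/n$. Exhaustive search attains the same rate without labels.
We construct a polynomial-time predictor that uses no labels and has the rate
\[
\min\Big[1,\ \frac{s^{K-1}}{n}+\min\Big\{\Big(\frac sn\Big)^{1/(2K-1)},\ \frac{s^{2K-1}}{n}\Big\}\Big].
\]
For $s$ between a large constant and $\sqrt{p/2}$, and $n$ polynomial in $p$, this rate is optimal among statistical query algorithms with polynomially many queries. No predictor of polylogarithmic degree improves on it either.
In this sense joint modeling brings a polynomial gain, and the gain is computational.
For $K\ge3$ and $1\ll s\ll n$, about $\sqrt{sn}$ labeled observations are sufficient, and in the same sense necessary, to restore the rate $s/n$.
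\end{abstract}

\section{Introduction}
Many studies record a continuous outcome and a class label on the same unit.
Examples are the mixing enthalpy and the stability of a compound, or a gene expression level and a diagnosis.
There is a long tradition of modeling such quantitative and qualitative (QQ) responses jointly \citep{olkin,fitz,gueo,deng}.
For high-dimensional data, \cite{kang} proposed a generative approach in which the predictors $X$ and the quantitative response $y$ are jointly normal within each class $Z$, with sparse mean differences and a sparse common precision matrix.
They argued that each response helps to learn the other, and they gave consistency results for their procedure.
Consistency does not say whether a joint procedure is better than one that discards a response, or by how much.
We study this question for the prediction of $y$. The related theory falls into two groups.

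The first group concerns Gaussian classes.
With labels, sparse discriminant directions can be estimated efficiently at the optimal rate \citep{cailiu,caizhang}.
Without labels, moment methods give sharp statistical rates for mixtures \citep{wuyang,doss,bui}, but computation becomes an obstacle.
For two balanced classes with unknown covariance and constant separation, the feasible tests of \cite{verzelen} use about $s^4$ observations, although about $s$ suffice.
Evidence that gaps of this kind are unavoidable is given by \cite{dks}, \cite{fan}, \cite{brennan} and \cite{davis}.
These results concern detecting or recovering the mixture.
They do not determine the prediction error, because a mixture that is hard to find may have little effect on $y$, and because $y$ itself acts as a noisy label.

The second group concerns index models.
\cite{damian24} showed that the difficulty of finding one relevant direction is governed by the Hermite moments of that direction given the response.
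\cite{dikz}, \cite{dikr} and \cite{damian25} find several directions in turn, conditioning on those already found.
We borrow both ideas.
These works assume standard normal predictors. Here the predictors form a mixture with unknown covariance, and the rate has to be uniform over all configurations of the classes, including nearly degenerate ones.
Our question is also an instance of learning with privileged information \citep{vapnik}. Computational benefits of an extra data source were shown for specially constructed tasks by \cite{lu} and \cite{karchmer}.

This work makes four contributions.
Throughout, $K$ is fixed, the boundedness and sparsity conditions (C1)--(C3) of Section \ref{sec:theory} hold, and we ignore logarithmic factors.
First, we construct a polynomial-time predictor that uses no labels and reaches excess mean squared error $\delta<1$ from
\begin{equation}\label{eq:gain}
n=\frac s\delta\,\max\big\{s^{K-2},\ \min(s,1/\delta)^{2K-2}\big\}
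\end{equation}
observations. It needs no separation between the classes. With labels, or with unlimited computation, $s/\delta$ observations suffice.
Second, we prove that \eqref{eq:gain} is necessary for statistical query algorithms with polynomially many queries and for predictors of polylogarithmic degree.
This holds when $s$ exceeds a constant (a constant times the squared degree in the second case), $2s^2\le p$, and $n$ is polynomial in $p$.
The maximum in \eqref{eq:gain} is therefore the gain from joint modeling for statistical query algorithms. In particular, the sample size needed for consistency drops from $s^{K-1}$ to $s$.
Third, for $K\ge3$ and $1\ll s\ll n$, we show that about $\sqrt{sn}$ labels are sufficient, and in the same sense necessary, to obtain the full gain.
Fourth, the upper bounds rest on a quantitative independence criterion for finite Gaussian mixtures, Proposition \ref{prop:key}, which explains all the exponents.

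The lower bounds use no conjecture, but they cover only the two classes of procedures named above. We do not prove a lower bound for every polynomial-time algorithm.

Section \ref{sec:method} describes the predictor and Section \ref{sec:theory} states the results.
Section \ref{sec:hard} presents the least favorable settings, and Section \ref{sec:disc} lists open problems. The Appendix contains all proofs.

\section{The Proposed Method}\label{sec:method}
\subsection{The Model and Its Estimation}
Let $X\in\mathbb R^p$, $y\in\mathbb R$, $Z\in\{1,\dots,K\}$ with $K\ge2$, and $W=(X',y)'$. The model is
\begin{equation}\label{eq:model}
\Pr(Z=k)=\pi_k,\qquad W\mid Z=k\sim N(\mu_k,\Sigma).
\end{equation}
Subscripts $X$ and $y$ denote blocks. Put $\delta_k=\mu_k-\mu_1$, $\Omega=\Sigma^{-1}$ and $\Gamma=\Cov(X)$.
By Bayes' formula, the best predictor of $y$ is
\begin{equation}\label{eq:f}
f(x)=\E(y\mid X=x)=\beta_0'x+\frac{\sum_{k=1}^K\gamma_k\exp(\beta_k'x+\beta_{k0})}{\sum_{k=1}^K\exp(\beta_k'x+\beta_{k0})},
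\end{equation}
where $\beta_0=\Sigma_X^{-1}\Sigma_{Xy}$, $\beta_k=\Sigma_X^{-1}\delta_{kX}$, $\gamma_k=\mu_{ky}-\beta_0'\mu_{kX}$ and $\beta_{k0}=\log\pi_k-\mu_{kX}'\Sigma_X^{-1}\mu_{kX}/2$.
The excess mean squared error of a function $g$ is $\mathcal E(g)=\E\{g(X)-f(X)\}^2$.

We first suppose that only $n$ independent copies of $W$ are used.
Below, $M\ge1$ is the bound in conditions (C1)--(C2), and $c,C$ are positive constants that depend only on $K$ and $M$ and may change between occurrences.
The procedure uses the data only to estimate expectations.
For $0<\epsilon\le1/2$, an \emph{$\epsilon$-evaluation} of a function $q$ is a number within
\[
\epsilon\{\E q(W)^2\}^{1/2}+\epsilon^2
\]
of $\E q(W)$. Lemma \ref{lem:eval} supplies these with $\epsilon^2=C\log^3(np)/n$. If this gives $\epsilon>1/2$, we simply predict zero.

The basic step estimates a sparse \emph{target} $\Gamma^{-1}\kappa$, where $\kappa\in\mathbb R^p$ is a vector of joint cumulants.
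We use iterative soft thresholding \citep{ddd}. Starting from $\theta=0$, repeat $\lceil C\log(1/\epsilon)\rceil$ times
\begin{equation}\label{eq:ista}
\theta\leftarrow \mathrm{soft}_{\lambda}\big\{\theta-\hat\nabla/(2M^2)\big\},\qquad \lambda=C\epsilon .
\end{equation}
Here $\mathrm{soft}_\lambda(t)=\mathrm{sign}(t)(|t|-\lambda)_+$ acts entrywise. The vector $\hat\nabla$ is obtained by writing each entry of $\Cov(X,X'\theta)-\kappa$ as a polynomial in moments and inserting $\epsilon$-evaluations.

\begin{algorithm}[Estimation Procedure]\label{alg:est}
\noindent

{\bf Step 0}: Estimate $\theta_0=\Gamma^{-1}\Cov(X,y)$ by \eqref{eq:ista} and put $r=y-\hat\theta_0'X$. Start with $V_0=\{0\}$ and an empty pool of vectors.

{\bf Step 1}: Let the columns of $U_l$ be an orthonormal basis of $V_l$, and put $T_l=(X'U_l,r)'$.
Consider every list $\zeta$ of at least two variables that consists of at most $2K-2$ coordinates of $X$ and at most $2K^2$ coordinates of $T_l$, with repetitions allowed.
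Let $\cum(X,\zeta)$ be the vector whose $i$th entry is the joint cumulant of $X_i$ and the members of $\zeta$.
Estimate $\Gamma^{-1}\cum(X,\zeta)$ by \eqref{eq:ista} and add the estimate to the pool.

{\bf Step 2}: Select $K-1$ vectors from the whole pool, each time taking one that is farthest from the span of those already selected. Let $V_{l+1}$ be their span.

{\bf Step 3}: Carry out Steps 1 and 2 for $l=0,1,\dots,l_*$, where $l_*=\lceil\log(1/\epsilon)\rceil$.
\end{algorithm}

A cumulant that involves $j$ coordinates of $X$ contributes an error of order $s^{j/2}\epsilon$ to our analysis.
Additional copies of $T_l$ cost only a constant factor, because $T_l$ has at most $K$ coordinates.

\subsection{Model Prediction}
We next fit \eqref{eq:f} in each of the low-dimensional spaces $V_l$.

\begin{algorithm}[Prediction Procedure]\label{alg:pred}
\noindent

{\bf Step 1}: Let $\mathcal G$ consist of the zero function and all functions $x\mapsto\hat\theta_0'x+g(U_l'x)$, where $1\le l\le l_*$ and $g$ has the form \eqref{eq:f} with all coefficients in $\epsilon\mathbb Z\cap[-C,C]$.

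{\bf Step 2}: Let a tilde denote truncation at $\pm y_{\max}$, where $y_{\max}^2=C\log(1/\epsilon)$.
For $g_1,g_2\in\mathcal G$, let $\hat q(g_1,g_2)$ be an $\epsilon$-evaluation of $\{\tilde y-\tilde g_1(X)\}^2-\{\tilde y-\tilde g_2(X)\}^2$.
Return $\hat f=\tilde g_1$ for a $g_1$ that minimizes $\max_{g_2}\hat q(g_1,g_2)$.
\end{algorithm}

The two algorithms do not use $s$, and they take $(np)^C$ operations on real numbers.
The spaces $V_l$ may miss some discriminant directions entirely.
The next result shows that a missed direction $\xi$ is nearly independent of $T_l$, and hence of little use for prediction.
Let $H_j$ be the monic Hermite polynomials for $N(0,1)$.

\begin{proposition}\label{prop:key}
Let a pair of scalars $(\xi,T)$ follow a $K$-class model of the form \eqref{eq:model}, with class means of norm at most $M_1$ and within-class covariance eigenvalues in $[1/M_1,M_1]$.
Suppose that $\E\xi=0$, $\Var\xi=1$, and
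\[
|\E\{H_j(\xi)T^i\}|\le\lambda_j\qquad(1\le j\le 2K-1,\ 0\le i<2K^2),
\]
where $\lambda_1\le\dots\le\lambda_{2K-1}$. Put
\begin{equation}\label{eq:Lambda}
\Lambda=\min\big\{\lambda_{2K-1},\ \lambda_{K-1}+\lambda_1^{1/(2K-1)}\big\}.
\end{equation}
Then, for all real $t_1,t_2$ and with constants that depend only on $K$ and $M_1$,
\[
\big|\E e^{\ii t_1\xi+\ii t_2T}-\E e^{\ii t_1\xi}\E e^{\ii t_2T}\big|\le C\Lambda e^{-c(t_1^2+t_2^2)}.
\]
\end{proposition}

\subsection{Extension to an Observed Qualitative Response}\label{sec:labels}
Suppose that we also have $m$ independent copies of $(W,Z)$, where $1\le m\le n$.
They give $\epsilon_1$-evaluations of functions of $(W,Z)$ with $\epsilon_1=\epsilon\sqrt{n/m}$.
In Step 0 of Algorithm \ref{alg:est}, we then place in the pool the estimates from \eqref{eq:ista} of the $K$ targets
\begin{equation}\label{eq:labtarget}
(\epsilon/\epsilon_1)\,\Gamma^{-1}\Cov(X,I\{Z=k\})=(\epsilon/\epsilon_1)\,\pi_k\Gamma^{-1}(\mu_{kX}-\E X).
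\end{equation}
The factor $\epsilon/\epsilon_1$ gives them the same accuracy as the other targets. If $\epsilon_1>1/2$, we ignore the labels. Nothing else changes.

\section{Theoretical Properties}\label{sec:theory}
Let $n,p\ge2$, $1\le s\le p$ and $L=\log(np)$. Let $\Theta$ be the set of models \eqref{eq:model} that satisfy the following conditions.
\begin{itemize}
\item (C1) The eigenvalues of $\Sigma$ lie in $[1/M,M]$, and $\|\mu_k\|\le M$ for all $k$, where $\|\cdot\|$ is the Euclidean norm.
\item (C2) $\pi_k\ge1/M$ for all $k$.
\item (C3) There is a set $S$ of at most $s$ predictors that contains the supports of $\Omega_{Xy}$ and of all $(\Omega\delta_k)_X$.
\end{itemize}
Condition (C3) follows from sparsity of the $\delta_k$ and of the rows of $\Omega$, which is the structure used by \cite{kang}. It also allows dense covariance and precision matrices.
The worst-case risk of a predictor is
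\[
R(\hat f)=\sup_{\Theta}\E\mathcal E(\hat f),
\]
where the expectation is over the training data and any randomization.
Since $f$ has the smallest mean squared error, an upper bound on $R$ also applies to the excess over the classify-then-predict benchmark of \cite{kang}.

We use two standard models of restricted computation \citep{fgrvx,schramm}.

\begin{definition}
(1) A statistical query (SQ) algorithm with sample size $n$ adaptively submits functions $q$ with values in $[0,1]$.
For each it receives a number within $\max[1/n,\{\bar q(1-\bar q)/n\}^{1/2}]$ of $\bar q=\E q(W)$.
With $m$ labeled observations it may also submit functions of $(W,Z)$, with $m$ in place of $n$.
Its running time is unrestricted, and its risk is taken in the worst case over admissible answering rules.\\
(2) A predictor has degree $D$ if, for each $x$, the value $\hat f(x)$ is a polynomial of degree at most $D$ in the training values of $X$.
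The coefficients may be arbitrary measurable functions of $x$ and of all observed responses.
\end{definition}

Define
\[
\psi_K(n,s)=\min\Big(1,\ \max\Big[\frac{s^{K-1}}n,\ \min\Big\{\Big(\frac sn\Big)^{1/(2K-1)},\frac{s^{2K-1}}n\Big\}\Big]\Big).
\]

\begin{theorem}\label{thm:upper}
From $n$ observations without labels, Algorithms \ref{alg:est} and \ref{alg:pred} achieve
\[
R(\hat f)\le CL^4\,\psi_K(n,s).
\]
They can also be run as an SQ algorithm with $(np)^C$ queries and risk at most $CL^C\psi_K(n,s)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There are positive constants $M_0,C_0,c$, depending only on $K$, with the following property.
Let $M\ge M_0$, let $D\ge1$ be an integer, and assume that $C_0D^2\le s\le\sqrt{p/2}$ and $n\le p^D$.
Without labels, every SQ algorithm with at most $p^D$ queries and every predictor of degree $D$ satisfies
\[
R(\hat f)\ge cD^{-4K}\,\psi_K(n,s).
\]
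\end{theorem}

When $n$ is polynomial in $p$, the two theorems determine the optimal rate for SQ algorithms with a sufficiently large polynomial number of queries, up to logarithmic factors.
For predictors of degree $D$ we claim only the lower bound.
Table \ref{tab} displays the rate, and solving $\psi_K(n,s)=\delta$ gives \eqref{eq:gain}.
Already for two classes the rate is $(s/n)^{1/3}$ on the whole range $s\le n\le s^4$.

\begin{table}[h]
\centering
\caption{The rate without labels. Here $\nu=K-\frac12-\frac1{2K-2}$.}\label{tab}
\smallskip
\begin{tabular}{ccccc}
\hline\hline
Sample size & $n\le s^{K-1}$ & $s^{K-1}\le n\le s^\nu$ & $s^\nu\le n\le s^{2K}$ & $n\ge s^{2K}$\\ \hline
$\psi_K(n,s)$ & $1$ & $s^{K-1}/n$ & $(s/n)^{1/(2K-1)}$ & $s^{2K-1}/n$\\
\hline\hline
\end{tabular}
\end{table}

To describe the effect of labels, define
\[
\omega_J(n,m,s)=\min\Big\{1,\ \max_{1\le j\le J}\frac{s^j}{\max(n,m^j)}\Big\}.
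\]

\begin{theorem}\label{thm:labels}
Suppose that $n$ unlabeled and $m$ labeled observations are available, with $1\le m\le n$.\\
(1) The procedure of Section \ref{sec:labels} and its SQ version satisfy $R(\hat f)\le CL^C\omega_{2K-1}(n,m,s)$.\\
(2) Under the assumptions of Theorem \ref{thm:lower}, every SQ algorithm with at most $p^D$ queries and every predictor of degree $D$ satisfies $R(\hat f)\ge cD^{-4K}\omega_{K-1}(n,m,s)$.
\end{theorem}

The two rates coincide whenever $m^{K-1}\ge n$. Indeed, the terms with $j\ge K-1$ then equal $(s/m)^j$, so they are either nonincreasing in $j$ or at least one.
For $n\ge s$ and $m\ge\sqrt{sn}$, part (1) gives the rate $s/n$. In particular this is the rate for a fully labeled sample, which can be split into halves.
For $K\ge3$, the rate in part (2) is at least $\min(1,s^2/n,s^2/m^2)$. This is of larger order than $s/n$ if $1\ll s\ll n$ and $m\ll\sqrt{sn}$.

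The last result is standard. We include it to show that, up to logarithmic factors, labels do not change the minimax rate when computation is unlimited.

\begin{proposition}\label{prop:stat}
An exhaustive search without labels achieves $R(\hat f)\le CL^2s/n$.
If $M\ge\max(3,K)$, every predictor based on $n$ labeled observations has $R(\hat f)\ge c\min(1,s/n)$.
\end{proposition}

\section{Least Favorable Settings}\label{sec:hard}
The lower bounds come from two settings, both built from quadrature rules.
For an integer $d\ge1$ and a real $w$, there is a probability measure $\nu_{d,w}$ with $d$ atoms such that
\begin{equation}\label{eq:quad}
\int H_j\,d\nu_{d,w}=0\ \ (1\le j\le2d-2),\quad \int H_{2d-1}\,d\nu_{d,w}=w\,(d-1)!,\quad \int H_{2d}\,d\nu_{d,0}=-d!.
\end{equation}
The measure $\nu_{d,0}$ is the Gauss--Hermite rule.
Each setting specifies the law of $(\xi,y,Z)$ for a scalar $\xi$.
For an $s$-sparse unit vector $v$, we then put $X=\xi v+(I-vv')G$ with an independent $G\sim N(0,I_p)$. Call the resulting law $P_v$.
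Let $a_0\le1/2$ be a small constant that depends only on $K$.

\begin{itemize}
\item Model 1. Fix $1\le J\le K-1$ and $0<a\le a_0$, and set $b=1$. Let $B=\pm1$ with equal probabilities.
If $J=2d-1$, draw $\alpha$ from $\nu_{d,B}$. If $J=2d$, draw $\alpha$ from $\nu_{d+1,0}$ when $B=1$ and from $\nu_{d,0}$ when $B=-1$.
With independent standard normal $G_1,G_2$, put
\[
\xi=a\alpha+\sqrt{1-a^2}\,G_1,\qquad y=B+G_2.
\]
The classes are the $J+1$ values of $(\alpha,B)$. If $J+1<K$, one class is split into equally likely copies.

\item Model 2. Set $J=2K-1$ and fix $0<b\le a\le a_0$. The class is $\alpha\sim\nu_{K,0}$, and
\[
\begin{pmatrix}\xi\\y\end{pmatrix}\Big|\,\alpha\ \sim\ N\left(\alpha\begin{pmatrix}a\\b\end{pmatrix},\begin{pmatrix}1-a^2&-ab\\-ab&1-b^2\end{pmatrix}\right).
\]
\end{itemize}

In Model 1, $y$ distinguishes two groups of classes whose predictors share their first $J-1$ moments. With $J=K-1$ this produces the term $s^{K-1}/n$.
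Model 2 is the moment-matching mixture of \cite{dks}, whose two-class case appears in \cite{verzelen}, with the hidden direction tilted toward $y$.
A larger tilt $b$ makes the mixture more important for prediction and also easier to find. Balancing these effects produces the other two terms of $\psi_K$.

In both models, the means and the matrix $\Omega-I$ are supported on $s+1$ coordinates, and the eigenvalues of $\Sigma$ lie in $[1/2,1]$.
Thus $P_v\in\Theta$ for $M\ge M_0$, and the lower bounds persist if the $\delta_k$ and the rows of $\Omega$ are required to be $(s+1)$-sparse.

\section{Discussion}\label{sec:disc}
In the sparse generative model, the qualitative response leaves the minimax rate for predicting $y$ unchanged up to logarithms.
For SQ algorithms it reduces the required sample size by the polynomial factor in \eqref{eq:gain}.
Our predictor is designed to identify this factor. The exponent of its running time grows with $K$, and we report no numerical experiments.

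One direction for further work is to extend Theorem \ref{thm:lower} to all polynomial-time algorithms under an average-case hardness assumption.
Another is the range $s>\sqrt p$, where spectral methods should improve on thresholding. Proposition \ref{prop:key} does not involve sparsity and remains available there.
A growing number of classes and class-dependent covariance matrices are also left open.

\section*{Appendix}
For a polynomial $P$, let $\|P\|$ be the largest modulus of its coefficients.
Let $h_j=H_j/\sqrt{j!}$, and let $\phi$ be the standard normal density.
We use Cram\'er's inequality $|h_j(t)|\le2e^{t^2/4}$.

\medskip\noindent\textit{Derivation of \eqref{eq:quad}.}
This is the Jacobi matrix construction \citep{golub}.
Take the symmetric tridiagonal $d\times d$ matrix with off-diagonal entries $\sqrt1,\dots,\sqrt{d-1}$ and diagonal $(0,\dots,0,w)$. Let $\nu_{d,w}$ be its spectral measure at the first basis vector.
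Its $j$th moment is the total weight of the closed walks of length $j$ from the first index.
The infinite matrix with zero diagonal gives the moments of $N(0,1)$ in the same way.
The two totals agree for $j\le2d-2$. At $j=2d-1$ there is one extra walk, of weight $w\,(d-1)!$. For $w=0$ and $j=2d$, one walk of weight $d!$ is missing. \hfill$\Box$

\begin{lemma}\label{lem:ode}
Let $F$ be entire with $\prod_{i=1}^N(d/dz-b_i)F=0$ and $|b_i|\le M_1$. Then $|F(z)|\le Ce^{C|z|}\max_{i<N}|F^{(i)}(0)|$, where $C$ depends only on $N$ and $M_1$.
\end{lemma}
\begin{proof}
The vector $(F,\dots,F^{(N-1)})$ at $z$ is $e^{zA}$ times its value at $0$, where $A$ is a companion matrix with bounded entries.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:key}]
We compare discrete laws by polynomial interpolation, a device used for mixtures by \cite{wuyang}.
Write $(\xi,T)$ as the class mean $(A,B)$ plus an independent centered normal vector.
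The latter has variances $1-\tau$ and $\sigma^2$ and covariance $\rho$, where $\tau=\Var A\in[0,1)$.
Let $(A_k,B_k)$ be the values of $(A,B)$. For complex $z$ and entire $g$, put
\[
\Phi_z(g)=\E\{g(A+\rho z)e^{zB}\}.
\]
Then
\begin{equation}\label{eq:mgf}
\E e^{w\xi+zT}=e^{(1-\tau)w^2/2+\sigma^2z^2/2}\,\Phi_z(e^{w\,\cdot}).
\end{equation}
Define monic polynomials $H_j^\tau$ by $e^{wx-\tau w^2/2}=\sum_jH_j^\tau(x)w^j/j!$.
Multiplying \eqref{eq:mgf} by $e^{-w^2/2}$ and comparing powers of $w$ gives
\[
F_j(z):=\Phi_z(H^\tau_j)=e^{-\sigma^2z^2/2}\E\{H_j(\xi)e^{zT}\}.
\]
For $1\le j\le2K-1$, the derivatives of $F_j$ at $0$ of order less than $2K^2$ are therefore $O(\lambda_j)$.
The function $F_j$ is annihilated by $\prod_k(d/dz-B_k)^{j+1}$, which has order at most $2K^2$.
Lemma \ref{lem:ode} gives $|F_j(z)|\le C\lambda_je^{C|z|}$.
Let $\mathcal I(P)=\int P(\sqrt\tau x)\phi(x)\,dx$, which is the constant term of $P$ in the basis $H^\tau_j$.
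Expanding in this basis, we obtain
\begin{equation}\label{eq:poly}
|\Phi_z(P)-\Phi_z(1)\mathcal I(P)|\le C\lambda_J\|P\|e^{C|z|}\qquad\text{if }\deg P\le J\le2K-1.
\end{equation}

Now fix $z=\ii t_2$ and $g(x)=e^{\ii t_1x}$. Let $\Xi$ denote any bound of the form $\exp\{C(1+|t_1|+|t_2|)+|\rho t_1t_2|\}$.
We claim that there is a number $Q$, not depending on $t_2$, such that
\begin{equation}\label{eq:claim}
|\Phi_z(g)-\Phi_z(1)Q|\le\Lambda\,\Xi .
\end{equation}
Since $|\Phi_z(1)|\le1=\Phi_0(1)$, the claim at $t_2$ and at $0$ gives $|\Phi_z(g)-\Phi_z(1)\Phi_0(g)|\le2\Lambda\Xi$.
The proposition then follows from \eqref{eq:mgf}, because
\[
(1-\tau)t_1^2+\sigma^2t_2^2-2|\rho t_1t_2|\ge(t_1^2+t_2^2)/M_1 .
\]
We prove \eqref{eq:claim} for each of the two expressions in \eqref{eq:Lambda}.

First, let $P$ be the polynomial of degree at most $2K-1$ that interpolates $g$, with multiplicities, at $2K$ nodes. These are the $K$ points $A_k+\rho z$ and the $K$ atoms of $\nu_{K,0}$ multiplied by $\sqrt\tau$.
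They lie in the strip $|\mathrm{Im}\,x|\le|\rho t_2|$.
By the Hermite--Genocchi formula, a divided difference of $g$ of order $i$ has modulus at most $|t_1|^ie^{|\rho t_1t_2|}$. Newton's formula thus gives $\|P\|\le\Xi$.
Moreover $\Phi_z(g)=\Phi_z(P)$, and by \eqref{eq:quad},
\[
\mathcal I(P)=\int P(\sqrt\tau x)\,d\nu_{K,0}(x)=\int g(\sqrt\tau x)\,d\nu_{K,0}(x).
\]
The last expression does not depend on $t_2$. So \eqref{eq:poly} gives \eqref{eq:claim} with $\lambda_{2K-1}$ in place of $\Lambda$.

Second, let $P$ interpolate $g$ at $A_1,\dots,A_K$ only. Then $\deg P\le K-1$, $\|P\|\le C(1+|t_1|)^K$, and $P$ does not depend on $t_2$.
The function $g-P$ vanishes at $A_k$, so the mean value inequality gives $|(g-P)(A_k+\rho z)|\le|\rho|\,\Xi$.
With $Q=\mathcal I(P)$, \eqref{eq:poly} gives \eqref{eq:claim} with $\lambda_{K-1}+|\rho|$ in place of $\Lambda$.

It remains to prove that $|\rho|^{2K-1}\le C\lambda_1$. Assume $\rho\ne0$.
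We have $F_1^{(i)}(0)=\E(AB^i+\rho\, iB^{i-1})$. Hence, with a dot denoting the derivative,
\begin{equation}\label{eq:stein}
|\E\{AP(B)\}+\rho\E\dot P(B)|\le C\lambda_1\|P\|\qquad\text{if }\deg P\le2K-1.
\end{equation}
Let $B$ take $d\le K$ distinct values. Let $Q_0,\dots,Q_d$ be its monic orthogonal polynomials, where $Q_d$ vanishes on the support, and put $N_l=\E Q_l(B)^2$.
Then $N_0=1$ and $N_d=0$. The roots of $Q_l$ lie in $[-M_1,M_1]$, so $\|Q_l\|\le C$.
For $P=Q_lQ_{l-1}$, orthogonality gives $\E\dot P(B)=lN_{l-1}$. By \eqref{eq:stein} and the Cauchy--Schwarz inequality,
\[
|\rho|N_{l-1}\le M_1\sqrt{N_lN_{l-1}}+C\lambda_1\le\frac{|\rho|N_{l-1}}2+\frac{M_1^2N_l}{2|\rho|}+C\lambda_1 .
\]
Thus $\rho^2N_{l-1}\le M_1^2N_l+C|\rho|\lambda_1$.
Since $|\rho|\le M_1$, induction gives $\rho^{2l}\le M_1^{2l}N_l+C|\rho|\lambda_1$.
At $l=d$ we obtain $|\rho|^{2d-1}\le C\lambda_1$, and hence $|\rho|^{2K-1}\le C\lambda_1$.
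\end{proof}

The next lemma turns approximate independence into a bound on the prediction error.

\begin{lemma}\label{lem:reg}
Let $(\xi,u,r)$, with $r$ scalar and total dimension at most $2K$, follow a $K$-class model that satisfies (C1) and (C2) with a constant $M_1$.
Suppose that $\E\xi=0$ and $\Cov(\xi)=I$.
Suppose also that the hypotheses of Proposition \ref{prop:key} hold, with the same $\lambda_j$, for every unit linear combination of $\xi$ paired with every unit linear combination of $(u,r)$.
Then $\bar f(\xi,u)=\E(r\mid\xi,u)$ satisfies
\[
\E\{\bar f(\xi,u)-\bar f(0,u)\}^2\le C\Lambda^2,
\]
where $C$ depends only on $K$ and $M_1$.
\end{lemma}
\begin{proof}
Let $\varrho$ be the density of $w=(\xi,u,r)$, and let $\varrho_0$ be the product of the densities of $\xi$ and $(u,r)$.
By Proposition \ref{prop:key}, their Fourier transforms differ at frequency $t$ by at most $C\Lambda e^{-c\|t\|^2}$.
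By Fourier inversion, the partial derivatives of $\varrho-\varrho_0$ at $0$ up to order $K^2+2$ are $O(\Lambda)$.
Both densities are at least $c$ at $0$ and have bounded derivatives there. So the same bound holds for $\log\varrho-\log\varrho_0$.
Since $\partial_{\xi_i}\partial_r\log\varrho_0=0$, the derivatives of $\chi_i=\partial_{\xi_i}\partial_r\log\varrho$ at $0$ up to order $K^2$ are $O(\Lambda)$.

The density $\varrho$ is a centered normal density times $\Pi(w)=\sum_k\exp(a_k'w+a_{k0})$, with bounded $a_k$ and $a_{k0}$.
Hence $\Pi^2\chi_i$ is a linear combination of the $K^2$ functions $\exp\{(a_k+a_l)'w\}$.
Apply Lemma \ref{lem:ode} to it along each line through $0$, and use $\Pi(w)\ge ce^{-C\|w\|}$. This gives $|\chi_i(w)|\le C\Lambda e^{C\|w\|}$ for all $w$.

Differentiation under the integral sign gives
\[
\partial_{\xi_i}\bar f(\xi,u)=\Cov(r,\ \partial_{\xi_i}\log\varrho\mid\xi,u)=\Cov\Big(r,\ \int_0^r\chi_i(\xi,u,t)\,dt\ \Big|\ \xi,u\Big).
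\]
Given $(\xi,u)$, the variable $r$ is a normal mixture with bounded variance and with means of size $O(1+\|\xi\|+\|u\|)$.
So $|\partial_{\xi_i}\bar f|\le C\Lambda e^{C(\|\xi\|+\|u\|)}$.
Integrating from $(0,u)$ to $(\xi,u)$ gives a bound of the same form for $|\bar f(\xi,u)-\bar f(0,u)|$. Its square has expectation at most $C\Lambda^2$.
\end{proof}

We now analyze the algorithms. The eigenvalues of $\Gamma=\Sigma_X+\Cov(\mu_{ZX})$ lie in $[1/M,2M^2]$.
Block inversion gives $\beta_0=-\Omega_{Xy}/\Omega_{yy}$ and $\beta_k=(\Omega\delta_k)_X+(\Omega\delta_k)_y\beta_0$. By (C3), these vectors are supported on $S$.
Put
\[
\mathcal D=\spn\{\delta_{kX}\},\qquad\mathcal H=\spn\{\beta_1,\dots,\beta_K\}=\Sigma_X^{-1}\mathcal D .
\]
Both spaces have dimension at most $K-1$. The invertible matrix $\Gamma\Sigma_X^{-1}$ maps $\mathcal D$ into itself, so $\mathcal H=\Gamma^{-1}\mathcal D$.

Cumulants of $W$ of order at least three equal those of the class mean $\mu_Z$. Hence $\cum(X,\zeta)\in\mathcal D$.
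Every target whose estimate enters the pool, including \eqref{eq:labtarget}, thus lies in $\mathcal H$.
Also $\theta_0=\beta_0+\Gamma^{-1}\Cov(X,\gamma_Z)\in\beta_0+\mathcal H$. So all targets are supported on $S$.
In Lemmas \ref{lem:ista}--\ref{lem:select} we assume that all evaluations are valid, and we write $\eta=\sqrt s\,\epsilon$.

\begin{lemma}\label{lem:ista}
If $\eta\le c$, then all targets and all iterates of \eqref{eq:ista} have norm at most $C$, and each estimate is within $C\eta$ of its target.
\end{lemma}
\begin{proof}
Consider a target $\theta^*$ with $\|\theta^*\|\le C_1$, and an iterate with $\|\theta\|\le2C_1+1$.
The moments in $\hat\nabla$ involve boundedly many linear forms with bounded coefficient vectors. So $\hat\nabla$ is entrywise within $C\epsilon$ of $\Gamma(\theta-\theta^*)$.
For a large enough constant in $\lambda$, the argument of $\mathrm{soft}_\lambda$ is entrywise within $\lambda$ of $z=\theta-\Gamma(\theta-\theta^*)/(2M^2)$.
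The next iterate $\theta^+$ then satisfies $|\theta_i^+|\le|z_i|$ for $i\notin S$, and $|\theta_i^+-z_i|\le2\lambda$ for $i\in S$. Therefore
\[
\|\theta^+-\theta^*\|\le\|z-\theta^*\|+2\lambda\sqrt s\le\{1-1/(2M^3)\}\|\theta-\theta^*\|+2\lambda\sqrt s .
\]
If $\eta\le c$, then $4M^3\lambda\sqrt s\le1$. By induction the iterates keep norm at most $2C_1+1$, and the final error is at most $C\eta$.
We apply this first to $\theta_0$. It gives a bound on $\|\hat\theta_0\|$ that does not depend on the constant in $\lambda$.
The coordinates of $T_l$ are then bounded linear forms, so the remaining targets are bounded and the same argument applies to them.
\end{proof}

\begin{lemma}\label{lem:stable}
If $\eta\le c$, there is an $l\in\{1,\dots,l_*\}$ such that every target whose estimate is in the pool after round $l$ lies within $C\eta$ of $V_l$.
\end{lemma}
\begin{proof}
Let $\mathcal P_l\subset\mathcal H$ be the set of these targets. We first show that $\mathcal P_{l-1}$ lies within $C\eta$ of $V_l$ for every $l$.
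Continue the selection of $V_l$ for a $K$th step, and let $d_1\ge\dots\ge d_K$ be the successive distances. The pool after round $l-1$ lies within $d_K$ of $V_l$.
Suppose that $d_K>0$.
The triangular factor in the QR decomposition of the $K$ selected vectors is $\mathrm{diag}(d_i)$ times a unit triangular matrix with entries in $[-1,1]$.
Its smallest singular value is thus at least $cd_K$.
The $K$ corresponding targets are linearly dependent, so by Lemma \ref{lem:ista} that singular value is at most $C\eta$. Hence $d_K\le C\eta$, which proves the assertion.

To pass from $\mathcal P_{l-1}$ to $\mathcal P_l$ we use a basis of maximal determinant, as in \cite{awerbuch}.
Let $d=\dim\mathcal H$; we may assume $d\ge1$.
Let $\mathrm{vol}_l$ be the largest absolute determinant, computed in $\mathcal H$, of $d$ vectors from $\mathcal P_l\cup\{x\in\mathcal H:\|x\|\le\eta\}$. Then
\[
\epsilon^d\le\mathrm{vol}_0\le\dots\le\mathrm{vol}_{l_*}\le C .
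\]
Since $l_*\ge\log(1/\epsilon)$, some $l\ge1$ has $\mathrm{vol}_l\le C\,\mathrm{vol}_{l-1}$.
Take $x_1,\dots,x_d$ that attain $\mathrm{vol}_{l-1}$. Each of them lies within $C\eta$ of $V_l$.
By Cramer's rule, every member of $\mathcal P_l$ is a linear combination of the $x_i$ with coefficients bounded by $C$.
\end{proof}

\begin{lemma}\label{lem:select}
For any finite set $\mathcal G$, Step 2 of Algorithm \ref{alg:pred} gives $\mathcal E(\hat f)\le C\min_{g\in\mathcal G}\mathcal E(g)+C\epsilon^2\log(1/\epsilon)$.
\end{lemma}
\begin{proof}
Let $f^\circ(X)=\E(\tilde y\mid X)$ and $\mathcal E^\circ(g)=\E\{\tilde g(X)-f^\circ(X)\}^2$.
By the Gaussian tails of $y$, $\mathcal E(f^\circ)\le\E(y-\tilde y)^2\le\epsilon^2$.
Since $|f^\circ|\le y_{\max}$, we get $\mathcal E^\circ(g)\le2\mathcal E(g)+2\epsilon^2$ and $\mathcal E(\tilde g)\le2\mathcal E^\circ(g)+2\epsilon^2$.
The function evaluated by $\hat q(g_1,g_2)$ has mean $\mathcal E^\circ(g_1)-\mathcal E^\circ(g_2)$ and second moment at most $32y_{\max}^2\{\mathcal E^\circ(g_1)+\mathcal E^\circ(g_2)\}$.
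The evaluation error is therefore at most $\{\mathcal E^\circ(g_1)+\mathcal E^\circ(g_2)\}/4+\delta$, where $\delta=(32y_{\max}^2+1)\epsilon^2$.
For the selected $g_1$ and any $g\in\mathcal G$,
\[
\tfrac34\mathcal E^\circ(g_1)-\tfrac54\mathcal E^\circ(g)-\delta\le\hat q(g_1,g)\le\max_{g_2}\hat q(g,g_2)\le\tfrac54\mathcal E^\circ(g)+\delta. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:eval}
From the samples, all evaluations can be made valid with probability at least $1-1/n$, with $\epsilon^2=CL^3/n$.
From statistical queries, they can be made valid with $\epsilon^2=CL^C/n$; for Algorithm \ref{alg:est} we assume here that $\eta\le c$.
\end{lemma}
\begin{proof}
There are at most $(np)^C$ evaluations. They occur in at most $CL^2$ stages, and the functions of each stage are determined by the earlier stages.
Give each stage its own batch of at least $cn/L^2$ observations, split the batch into about $CL$ equal blocks, and report the median of the block means.
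By Chebyshev's and Hoeffding's inequalities, the error is at most $C(L^3\E q^2/n)^{1/2}$, except with probability at most any prescribed power of $1/(np)$. A union bound gives the first claim.

For queries we use the dyadic decomposition of \cite{feldman}. Let $0\le q\le B$, and put $q_i=q\,I\{2^{-i-1}B<q\le2^{-i}B\}$ for $0\le i\le\log_2n$.
The query $2^iq_i/B$ has mean at most $4^{i+1}\E q^2/B^2$. It thus gives $\E q_i$ within $2^{-i}B/n+2(\E q^2/n)^{1/2}$.
Summing gives $\E q$ within $CL(\E q^2/n)^{1/2}+CB/n$. Signed functions are split into two parts.
The functions in Algorithm \ref{alg:pred} are bounded by $CL$.
By the induction in Lemma \ref{lem:ista}, those in Algorithm \ref{alg:est} are products of boundedly many variables with bounded sub-Gaussian norms. Truncating them at $B=CL^C$ changes their means by at most $1/n$.
Labeled evaluations are handled in the same two ways, with $m$ in place of $n$.
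\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper} and Theorem \ref{thm:labels}(1)]
The zero function has $\mathcal E(0)\le C$.
If $\eta>c$, the claimed bounds are at least a constant. They then follow from Lemma \ref{lem:select}, or directly if $\epsilon>1/2$.
So assume that $\eta\le c$ and that all evaluations are valid. Fix $l$ from Lemma \ref{lem:stable}.

Equip $\mathbb R^p$ with the inner product $v'\Gamma w$.
Let $\mathcal N$ be the orthogonal complement of $V_l$ in $V_l+\mathcal H+\spn\{\beta_0-\hat\theta_0\}$, and let $v_1,v_2,\dots$ be an orthonormal basis of $\mathcal N$.
Put $\xi_i=v_i'(X-\E X)$ and $u=U_l'X$.
By \eqref{eq:f}, $\E(r\mid X)=f(X)-\hat\theta_0'X$ is a function of $(\xi,u)$, so it equals $\bar f(\xi,u)$.
The linear part of the map $W\mapsto(\xi,u,r)$ has full row rank and singular values in $[c,C]$. This holds because $\Gamma$ is well conditioned, $\mathcal N$ is orthogonal to $V_l$, and $\|\hat\theta_0\|\le C$.
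Hence $(\xi,u,r)$ satisfies (C1) and (C2) with a constant $M_1=C$.

We now bound the $\lambda_j$. Take $v\in\mathcal N$ with $v'\Gamma v=1$, put $\xi_v=v'(X-\E X)$, and let $T$ be a unit linear combination of $T_l=(u',r)'$.
We have $\Cov(\xi_v,u)=0$ and $\Cov(\xi_v,r)=v'\Gamma(\theta_0-\hat\theta_0)=O(\eta)$.
Since $v$ is orthogonal to $V_l$, Lemma \ref{lem:stable} gives
\begin{equation}\label{eq:small}
|v'\cum(X,\zeta)|\le C\eta\qquad\text{for every list $\zeta$ of round $l$.}
\end{equation}
Let $\bar v$ be the orthogonal projection of $v$ on $\mathcal H$. It is supported on $S$, so $\|\bar v\|_1\le C\sqrt s$.
Also $(v-\bar v)'d=0$ for $d\in\mathcal D=\Gamma\mathcal H$. Thus $\xi_v$ may be replaced by $\bar v'X$ in any position of a cumulant of order at least three.

Let $\kappa_{j,i}$ be the joint cumulant of $j$ copies of $\xi_v$ and $i$ copies of $T$, where $1\le j\le2K-1$, $i<2K^2$ and $i+j\ge3$.
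Replace all but one copy of $\xi_v$ by $\bar v'X$, expand in coordinates, and apply \eqref{eq:small}. This gives
\begin{equation}\label{eq:cum}
|\kappa_{j,i}|\le C\|\bar v\|_1^{j-1}\eta\le Cs^{j/2}\epsilon .
\end{equation}
The series $\log\E\exp(w\xi_v-w^2/2+zT)$ has no term in $w$ alone or $w^2$ alone.
So $\E\{H_j(\xi_v)T^i\}$ is a fixed polynomial in bounded cumulants. Each of its monomials contains $\Cov(\xi_v,T)$, or a cumulant covered by \eqref{eq:cum} with at most $j$ copies of $\xi_v$.
We may therefore take $\lambda_j=Cs^{j/2}\epsilon$.

By Lemma \ref{lem:reg}, the function $\hat\theta_0'x+\bar f(0,U_l'x)$ has excess error at most
\[
C\Lambda^2\le C\min\big\{s^{2K-1}\epsilon^2,\ s^{K-1}\epsilon^2+(s\epsilon^2)^{1/(2K-1)}\big\}.
\]
If $\mathcal N=\{0\}$, its excess error is zero.
Formula \eqref{eq:f} for the model of $(\xi,u,r)$ shows that $\bar f(0,\cdot)$ has the form \eqref{eq:f} with coefficients bounded by $C$.
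Rounding them to the grid changes it by at most $C\epsilon(1+\|u\|)$.
As $\mathcal G$ also contains zero, Lemma \ref{lem:select} gives
\[
\mathcal E(\hat f)\le C\psi_K(\epsilon^{-2},s)+C\epsilon^2\log(1/\epsilon).
\]
The event that some evaluation fails adds at most $CL/n$ to the risk, because $|\hat f|\le y_{\max}$.
Theorem \ref{thm:upper} now follows from Lemma \ref{lem:eval}, from $\psi_K(n/t,s)\le t\,\psi_K(n,s)$ for $t\ge1$, and from $\psi_K(n,s)\ge1/n$.

With labels, Lemma \ref{lem:stable} also covers the targets \eqref{eq:labtarget}. By (C2) it gives
\[
|v'(\mu_{kX}-\E X)|\le C\sqrt s\,\epsilon_1 ,
\]
and this bound is trivial if $\epsilon_1>1/2$.
These numbers are the class means of $\xi_v$. So $|\kappa_{j,i}|\le C(\sqrt s\,\epsilon_1)^j$ holds in addition to \eqref{eq:cum}.
We may take every $\lambda_j^2$ equal to $C\max_{1\le k\le2K-1}\min\{s^k\epsilon^2,(s\epsilon_1^2)^k\}$.
The same argument then gives $\mathcal E(\hat f)\le C\omega_{2K-1}(\epsilon^{-2},\epsilon_1^{-2},s)+C\epsilon^2\log(1/\epsilon)$, which proves Theorem \ref{thm:labels}(1).
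\end{proof}

For the lower bounds, all constants depend only on $K$. In Models 1 and 2, put
\[
F(t)=\E(y\mid\xi=t),\qquad e_j=\E\{h_j(\xi)\mid y\},\qquad e_j^*=\E\{h_j(\xi)\mid y,Z\}.
\]

\begin{lemma}\label{lem:hard}
If $a_0$ is small enough, the following statements hold.\\
(1) Uniformly on $[-1,1]$, the density of $\xi$ is at least $\phi/2$, and $F=c_Jba^J\{H_J+O(a)\}$ for a constant $c_J\ne0$.\\
(2) In both models, $\E e_j^2\le\E(e_j^*)^2\le C(2a^2)^j$ for all $j$.\\
(3) In Model 1, $e_j=0$ for $1\le j<J$. In Model 2, $\E e_j^2\le Ca^{2j}b^{2(2K-j)}$ for $1\le j<2K$.
\end{lemma}
\begin{proof}
We use the identity $\E H_j(ax+\sqrt{1-a^2}\,G_1)=a^jH_j(x)$. In Model 2, generating functions also give
\begin{equation}\label{eq:mixed}
\E\{H_j(\xi)H_i(y)\}=a^jb^i\E H_{i+j}(\alpha).
\end{equation}

(1) Let $\varrho_\xi$ be the density of $\xi$. The functions $\varrho_\xi/\phi$ and $F\varrho_\xi/\phi$ are continuous and lie in $L^2(\phi)$.
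The first has Hermite coefficients $a^j\E h_j(\alpha)$.
The second has coefficients $a^j\E\{Bh_j(\alpha)\}$ in Model 1 and $ba^j\sqrt{j+1}\,\E h_{j+1}(\alpha)$ in Model 2.
By \eqref{eq:quad}, the coefficients of the second vanish for $j<J$ but not for $j=J$.
By Cram\'er's inequality both series converge uniformly on $[-1,1]$. Their sums are $1+O(a)$ and $c_Jba^J\{H_J+O(a)\}$.

(2) The first inequality is Jensen's. In Model 1, $e_j^*=a^jh_j(\alpha)$.
In Model 2, put $\tilde a=a/\sqrt{1-b^2}$ and $\vartheta=(\alpha-by)/\sqrt{1-b^2}$. Given $(y,\alpha)$, we have $\xi\sim N(\tilde a\vartheta,1-\tilde a^2)$, so $e_j^*=\tilde a^jh_j(\vartheta)$.
Given $\alpha$, the variable $\vartheta$ is normal with bounded mean and variance $b^2\le1/4$. Hence $\E h_j(\vartheta)^2\le4\E e^{\vartheta^2/2}\le C$.

(3) In Model 1, $\alpha$ and $y$ are independent given $B$, and $\E\{H_j(\alpha)\mid B\}=0$ for $1\le j<J$ by \eqref{eq:quad}.
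In Model 2, $e_j=\tilde a^j\Psi_j(b,y)$, where
\[
\Psi_j(b,y)=\sum_kw_k\,h_j\Big(\frac{\alpha_k-by}{\sqrt{1-b^2}}\Big),\qquad w_k\propto\pi_k\exp\Big(\frac{b\alpha_ky-b^2\alpha_k^2/2}{1-b^2}\Big),
\]
the $\alpha_k$ are the atoms of $\nu_{K,0}$, and the $w_k$ sum to one.
For $|b|\le1/2$, the derivatives of $\Psi_j$ in $b$ up to order $2K$ are bounded by $C(1+|y|)^C$.
Let $\varrho_y$ be the density of $y$. As in part (1), \eqref{eq:mixed} and \eqref{eq:quad} give the pointwise expansion
\[
\sqrt{j!}\;e_j\,\varrho_y(y)/\phi(y)=a^j\sum_{i\ge2K-j}b^i\,\E H_{i+j}(\alpha)\,H_i(y)/i! .
\]
So $\Psi_j(b,y)=O(b^{2K-j})$ as $b\downarrow0$ for each fixed $y$. Its derivatives of order less than $2K-j$ thus vanish at $b=0$.
Taylor's theorem gives $|\Psi_j(b,y)|\le Cb^{2K-j}(1+|y|)^C$, and the claim follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower} and Theorem \ref{thm:labels}(2)]
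We treat the two statements together, with $m=0$ in Theorem \ref{thm:lower}. Put $s_0=s/(C_0D^2)\ge1$. The constant $C_0$ is chosen last.

\textit{Choice of the parameters.} In Model 1 take $a^2=a_0^2\min\{1,s_0/\max(n^{1/J},m)\}$.
Model 2 is used only when $m=0$. There we take
\[
(a^2,b^2)=\begin{cases}a_0^2\,\big(1,\ \min\{1,(s_0/n)^{1/(2K-1)}\}\big),&n\le s_0^{2K},\\[2pt] a_0^2\,n^{-1/(2K)}\,(s_0,\ 1),&n>s_0^{2K}.\end{cases}
\]
In both cases $a^2/s_0\le b^2\le a^2\le a_0^2$.
By Lemma \ref{lem:hard}, $\sum_{j\ge1}s_0^{-j}\E e_j^2$ is at most $C(a^2/s_0)^J$ in Model 1 and at most $C(a^2/s_0)b^{2(2K-1)}$ in Model 2.
The same sum for $e_j^*$ is at most $Ca^2/s_0$. So for small $a_0$,
\begin{equation}\label{eq:budget}
n\sum_{j\ge1}s_0^{-j}\E e_j^2\le\frac18,\qquad m\sum_{j\ge1}s_0^{-j}\E(e_j^*)^2\le\frac18 .
\end{equation}

Choose two points of $(-1,1)$ at which $H_J$ takes different values, and small disjoint intervals $I_\pm\subset[-1,1]$ around them that depend only on $J$.
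By Lemma \ref{lem:hard}(1), for small $a_0$ there are numbers $t_\pm$ such that
\[
\Delta:=|t_+-t_-|\ge cba^J,\qquad |F-t_\pm|\le\Delta/10\ \text{ on }I_\pm .
\]
Model 1 gives $\Delta^2\ge c\min\{1,s_0^J/\max(n,m^J)\}$. Model 2 gives $\Delta^2\ge c\min\{1,(s_0/n)^{1/(2K-1)},s_0^{2K-1}/n\}$.
Replacing $s_0$ by $s$ in these rates changes them by a factor of at most $(C_0D^2)^{2K}$.
It therefore suffices to prove that $R(\hat f)\ge c\Delta^2$ for each of these models.

\textit{Choice of the directions.} We use the design of \cite{nisan}.
Take a prime $N$ in $(p/(2s),p/s]$. Then $N\ge\max(s,p^{1/4})$.
Identify $sN$ of the coordinates with $\{1,\dots,s\}\times\mathbb F_N$.
Each polynomial over $\mathbb F_N$ of degree at most $12D$ defines a unit vector that equals $s^{-1/2}$ on its graph and zero elsewhere.
The set $\mathcal V$ of these vectors satisfies
\begin{equation}\label{eq:design}
|\mathcal V|=N^{12D+1}\ge\max(s^{12D+1},p^{3D}),\qquad 0\le v'w\le\frac{12D}s=\frac{12}{C_0Ds_0}\quad(v\ne w).
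\end{equation}
Let $\mathcal V_\pm(x)=\{v\in\mathcal V:v'x\in I_\pm\}$ and $c_1=\min_\pm\int_{I_\pm}\phi/2$.
Call $x$ \emph{typical} if both sets have at least $c_1|\mathcal V|$ elements.
For $x\sim N(0,I_p)$ and either interval, the Hermite expansion shows that the indicators of $v'x\in I_\pm$ and $w'x\in I_\pm$ have covariance at most $v'w$.
So $|\mathcal V_\pm(x)|/|\mathcal V|$ has mean at least $2c_1$ and variance at most $13/C_0$. For large $C_0$, $x$ is typical with probability at least $1/2$.

For a typical $x$, let $\E_\pm$ denote expectation when $v$ is uniform on $\mathcal V_\pm(x)$ and the procedure is run under $P_v$. We show below that
\begin{equation}\label{eq:twosets}
\E_+\{\hat f(x)-t_+\}^2+\E_-\{\hat f(x)-t_-\}^2\ge\Delta^2/8 .
\end{equation}
This implies $\sum_\pm\E_\pm\{\hat f(x)-F(v'x)\}^2\ge\Delta^2/16-\Delta^2/50\ge\Delta^2/25$.
Under $P_v$, the regression function is $F(v'x)$, and the density of $X$ is at least half that of $N(0,I_p)$ where $|v'x|\le1$.
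Integrating over typical $x$, the risk averaged over $\mathcal V$ is at least $c_1\Delta^2/100$, as required.

To prove \eqref{eq:twosets}, let $P_0$ be the law under which $X\sim N(0,I_p)$ is independent of $(y,Z)$, and $(y,Z)$ has the same law as under every $P_v$.
For one unlabeled observation, the likelihood ratio of $P_v$ to $P_0$ is $\mathcal L_v=\sum_{j\ge0}e_jh_j(v'X)$. For a labeled one, $e_j^*$ replaces $e_j$.
Recall that $\E_0\{h_j(v'X)h_k(w'X)\}=(v'w)^jI\{j=k\}$.

\textit{SQ algorithms.} We follow the correlation argument of \cite{fgrvx}.
Answer each query with its mean under $P_0$ whenever this is admissible, and with its true mean otherwise.
For an unlabeled query $q$, let $\mathcal B$ be the set of $v$ for which $\E_0q$ is not admissible.
For $v\in\mathcal B$, the difference $d_v=|\E_vq-\E_0q|$ satisfies
\[
\Var_0q\le\E_0q\,(1-\E_0q)\le\E_vq\,(1-\E_vq)+d_v\le2nd_v^2 .
\]
Also $\Var_0q>0$ if $\mathcal B$ is nonempty, since $P_v\ll P_0$.
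With suitable signs, $\sum_{\mathcal B}d_v=\E_0\{(q-\E_0q)\sum_{\mathcal B}\pm(\mathcal L_v-1)\}$.
The Cauchy--Schwarz inequality, Lemma \ref{lem:hard}(2), \eqref{eq:budget} and \eqref{eq:design} give
\[
\frac{|\mathcal B|^2}{2n}\le\sum_{v,w\in\mathcal B}\sum_{j\ge1}(v'w)^j\E e_j^2\le C|\mathcal B|+\frac{|\mathcal B|^2}{8n}.
\]
So $|\mathcal B|\le Cn\le Cp^D$. The same argument applies to a labeled query, with $m$ in place of $n$.

Fix the random seed of the algorithm, and let $\hat f_0$ be its output when every answer is the mean under $P_0$.
The output under $P_v$ equals $\hat f_0$ for all but $Cp^{2D}$ directions, and $Cp^{2D}\le c_1|\mathcal V|/2$ for large $C_0$.
It thus equals $\hat f_0$ on at least half of each set $\mathcal V_\pm(x)$.
The left side of \eqref{eq:twosets} is then at least $\frac12\sum_\pm\{\hat f_0(x)-t_\pm\}^2\ge\Delta^2/4$ for every seed.

\textit{Predictors of degree $D$.} Condition on all observed responses, whose law does not depend on $v$.
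Let $e_{ij}$ be the value of $e_j$ for observation $i$, or of $e_j^*$ if that observation is labeled. Define $A_k\ge0$ by
\[
\sum_{k\ge0}A_kz^k=\prod_{i=1}^{n+m}\Big(1+\sum_{j\ge1}e_{ij}^2z^j\Big).
\]
By \eqref{eq:budget}, $\E\sum_{k\ge1}A_ks_0^{-k}\le e^{1/4}-1<1/2$.
So with probability at least $1/2$, we have $A_k\le s_0^k$ for all $k\ge1$. Fix responses in this event; all expectations below are conditional on them.

The components of Hermite degree $k$ of the full likelihood ratios for $v$ and $w$ have inner product $A_k(v'w)^k$ under $P_0$.
Let $\mathcal L_{\pm,k}$ be their average over $\mathcal V_\pm(x)$. By \eqref{eq:design}, for $1\le k\le2D$ and large $C_0$,
\[
\|\mathcal L_{\pm,k}\|_2^2\le s_0^k\Big\{\Big(\frac{12D}s\Big)^k+\frac1{c_1|\mathcal V|}\Big\}\le2\Big(\frac{12}{C_0D}\Big)^k,
\]
where $\|\cdot\|_t$ now denotes the norm of $L^t(P_0)$.
Gaussian hypercontractivity states that $\|g\|_t\le(t-1)^{k/2}\|g\|_2$ for $t\ge2$ and every polynomial $g$ of degree at most $k$ \citep[Chapters 9 and 11]{odonnell}.
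With H\"older's inequality, it gives for every $g$ of degree at most $D$
\[
|\E_0(g^2\mathcal L_{\pm,k})|\le\|\mathcal L_{\pm,k}\|_{2D+1}\|g\|_{2+1/D}^2\le e\,(2D)^{k/2}\|\mathcal L_{\pm,k}\|_2\,\E_0g^2 .
\]
Summing over $1\le k\le2D$ yields, for large $C_0$,
\[
|\E_\pm g^2-\E_0g^2|\le\sqrt2\,e\sum_{k\ge1}(24/C_0)^{k/2}\,\E_0g^2\le\tfrac12\E_0g^2 .
\]
Hence $\E_-g^2\le3\E_+g^2$. We apply this to $g=\hat f(x)-t_+$ and use the triangle inequality under $\E_-$:
\[
\Delta\le\big[\E_-\{\hat f(x)-t_-\}^2\big]^{1/2}+\sqrt3\,\big[\E_+\{\hat f(x)-t_+\}^2\big]^{1/2}.
\]
So the conditional version of the left side of \eqref{eq:twosets} is at least $\Delta^2/4$. Averaging over the responses proves \eqref{eq:twosets}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:stat}]
For the upper bound we may assume that $sL/n\le c$, since otherwise we predict zero.
Let $\mathcal G$ consist of all functions \eqref{eq:f} that depend on at most $s$ coordinates and have coefficients in $n^{-1}\mathbb Z\cap[-C,C]$.
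Then $\log|\mathcal G|\le CsL$ and $\min_{\mathcal G}\mathcal E(g)\le Cs/n^2$.
Medians of about $CsL$ block means give all evaluations in Step 2 of Algorithm \ref{alg:pred}, with $\epsilon^2=CsL/n$ and probability at least $1-1/n$. Lemma \ref{lem:select} gives the bound.

For the lower bound, let $Z$ be uniform and independent of $W$. Let $X\sim N(0,I_p)$ and $y\mid X\sim N(\beta'X,1)$.
Take the first $s$ entries of $\beta$ to be $\pm t$, with $t^2=1/\{4\max(n,s)\}$, and the others zero.
These models lie in $\Theta$, and $\mathcal E(\hat f)\ge\|\E\{X\hat f(X)\}-\beta\|^2$ by Bessel's inequality.
Two of them that differ in one sign give samples with Kullback--Leibler divergence $2nt^2\le1/2$.
Assouad's lemma gives $R(\hat f)\ge cst^2$.
\end{proof}

\end{document}
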